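# How Many Demonstrations Does a Task Vector Hold? Tight Power Laws for Bijection Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Jiang, Zhu and Ning model a task vector as a linear combination of in-context demonstrations. They argue from its rank that one such vector cannot represent a bijection, and they propose injecting several. We determine how far this approach can go on bijections between tokens. In their linear transformer, with random $d$-dimensional embeddings and greedy decoding, the optimal number of demonstrated pairs recalled from $k$ task vectors is $\Theta(d^{(k-1)/(k+3)})$. Two layers attain this rate, and no depth improves it. We then let an arbitrary network read the vectors, under a perturbation of constant relative size. The optimum becomes $\Theta(d^{k/(k+2)})$, so a single linear combination can hold about $d^{1/3}$ demonstrations and no more. If attention may also depend on the labels, prompts of length $\Theta(d^{k/(k+1)})$ can be recalled almost perfectly, and no linear combination improves this exponent.

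## 1 Introduction

The task vector method extracts a hidden state from a few-shot prompt and injects it into a prompt without demonstrations [2, 3]. Dong et al. [1] explain it by their *Linear Combination Conjecture*: the vector is a weighted sum of the demonstrations and acts like one demonstration. The resulting predictor has rank one. They show that a rank-one matrix cannot exchange two generic vectors, observe that task vectors fail on bijections in language models, and obtain small gains from multiple vectors. Later work reports approximately additive function vectors with content-dependent attention [4], and a rank ceiling for static task representations on linguistic bijections [5].

Rank alone does not determine how many tokens a model can output correctly. Taking an argmax can increase rank [6], and associations placed on a polygon can be retrieved in unlimited number [7]. Capacity results for associative memories concern Hebbian or freely optimized matrices [7, 8, 9], or vectors in which each key is bound to its value before summation [10]. A linear combination of demonstrations performs no such binding. The only trace of a pairing is in the weights that its two tokens receive.

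> **Question.** How many pairs of a bijection can be recovered from $k$ linear combinations of its demonstrations?

We answer this up to constant factors for every fixed $k$. The table gives the order of the longest prompt that can be recalled with high accuracy under constant relative noise.

| Weights | Reader | Prompt length | $k=1$ | $k=2$ |
|---|---|---|---|---|
| Ignore the labels, as in [1] | Linear, as in [1] | $d^{(k-1)/(k+3)}$ | $1$ | $d^{1/5}$ |
| Ignore the labels | Arbitrary | $d^{k/(k+2)}$ | $d^{1/3}$ | $d^{1/2}$ |
| Use each demonstration's label | Arbitrary | $d^{k/(k+1)}$ | $d^{1/2}$ | $d^{2/3}$ |

Our main findings are the following.

- **The Value of Additional Vectors:** The rank-one barrier is the case $k=1$ of a power law. With random embeddings, this law holds even without added noise (Theorems 1 and 2).
- **Limits That Hold for Every Reader:** The other two rows are information-theoretic, and lie polynomially below the bound $d/\log d$ that comes from counting bits. We also determine the optimal partial recall on longer prompts (Theorems 3 and 4).

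The closest mathematical work is by Kunisky and Niles-Weed [11], who match $n$ Gaussian points in $\mathbb R^k$ to noisy copies. Their threshold $\sigma^2\asymp n^{-2/k}$ for maximum likelihood corresponds to our second exponent, for that one choice of weights and decoder. Our impossibility result covers all label-blind weights, all readers and all incoherent embeddings. The constructions draw on the ideas of coding by magnitude [12, 13] and binding by phase [14]. To our knowledge, the tight recall laws proved here are new.

## 2 Setting: Random Bijections with Linear-Combination Task Vectors

**Notations:** We write $|\cdot|$ for the Euclidean or Frobenius norm. The number of vectors $k$ and an exponent $K\ge1$ are fixed. Positive constants $c,C$, and those hidden in $\asymp$, depend only on $k$ and $K$. Constants $c_\delta,C_\delta$ may also depend on an error level $\delta\in(0,1)$.

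**Random Bijections:** A vocabulary $\mathcal V$ has $N$ tokens. Its *dictionary* consists of unit vectors $e_v\in\mathbb R^d$ that are incoherent: $|\langle e_u,e_v\rangle|\le1/3$ for $u\ne v$. A prompt has $n\ge k$ demonstrations $x_i\to y_i$, with distinct inputs and distinct labels. The matrices $X,Y\in\mathbb R^{d\times n}$ have columns $e_{x_i}$ and $e_{y_i}$.

We assume that, given the inputs and the set of labels, the order of the labels is uniform. This holds for a uniformly random permutation of $\mathcal V$. It also holds for a random version of the two-way tasks of [1]: match the tokens uniformly at random and show $n$ random pairs, each in a random direction.

**Task Vectors:** For weights $\alpha,\beta\in\mathbb R^{n\times k}$ with rows $\alpha_i,\beta_i$, the task vectors are the columns of $\begin{bmatrix}X\alpha\\ Y\beta\end{bmatrix}$. A *reader* receives a query token and
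$$\widetilde X=X\alpha+G,\qquad \widetilde Y=Y\beta+G',\qquad\text{where}\quad \mathbb E\big[|X\alpha|^2+|Y\beta|^2\big]\le k\rho .$$
Here $G,G'$ are independent standard Gaussian matrices. A perturbation of relative size $\varepsilon$ corresponds to $\rho=2d/\varepsilon^2$.

A *scheme* consists of a dictionary, a rule for the weights, and a reader. They may share a random seed independent of the prompt. The *recall* of a scheme is
$$R=\sum_{i=1}^n\Pr(\text{the answer to the query }x_i\text{ is }y_i).$$
We assume $N\le\rho^K$, and that $\rho$ is large in terms of $k,K,\delta$. The constructions also assume $d\ge\min\{N,\rho\}$. For fixed $\varepsilon$, running them with energy $\min\{\rho,d\}$ changes only constants.

**Weights and Readers:** The *context* consists of the seed, the inputs and the unordered label set.

- Weights are *label-blind* if the context determines them.
- Weights are *local* if $(\alpha_{ia},\beta_{ia})=s_aF_a(i,y_i)$, where the context determines the functions $F_a$ and the scalars $s_a$ may depend on the whole prompt. This includes one linear or softmax attention step from an arrow token over the concatenated demonstrations, followed by rescaling.
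- A reader is *linear* if it answers with the maximizer of $v\mapsto\langle e_v,\widetilde Yt\rangle$, where $t\in\mathbb R^k$ is any function of $\widetilde X$, the query and the seed. Ties count as errors.

**Linear-Attention Transformers:** The model of [1] updates the two halves of its hidden states by
$$\begin{aligned}X_l&=X_{l-1}+\tfrac{a_l}nX_{l-1}M\big(X_{l-1}^\top C_lX_{l-1}+D_l\big),\\ Y_l&=Y_{l-1}+\tfrac{b_l}nY_{l-1}M\big(X_{l-1}^\top C_lX_{l-1}+D_l\big),\end{aligned}\tag{1}$$
where $M$ masks the last token. The value matrices are scalar, as in the critical-point families of [1, Theorems 1 and 2]. We allow arbitrary $C_l,D_l$ and leave the query slot of the extraction prompt empty.

By induction, $X_l=X_0T_l$ and $Y_l=Y_0T_l'$ for matrices $T_l,T_l'$ determined by $X_0$. Hence vectors extracted at any depth have label-blind weights. After injection, only the task vectors have nonzero label halves, so the same identity shows that the remaining layers form a linear reader.

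## 3 Recall in Linear-Attention Transformers

All proofs are in Appendix B.

### 3.1 Warm-up: Rank Two Suffices without Interference

Take an orthonormal dictionary, remove the noise, and set
$$\alpha_i=\beta_i=\big(\cos(2\pi i/n),\ \sin(2\pi i/n)\big).$$
On the query $x_i$, the rank-two predictor $(Y\beta)(X\beta)^\top$ gives $y_j$ the score $\cos(2\pi(i-j)/n)$ and every other token the score zero. Every query is answered correctly. So for $k\ge2$, any obstruction must come from noise or from interference between embeddings.

### 3.2 The Optimal Recall of $k$ Vectors

**Theorem 1 (Label-Blind Weights; Linear Readers).** *The optimal recall over these schemes satisfies*
$$R^*\asymp\min\{n,\ \rho^{(k-1)/(k+3)}\}.$$
*The rate is attained by a two-layer transformer of the form (1). If $n\le c_\delta\rho^{(k-1)/(k+3)}$, it answers each query correctly with probability at least $1-\delta$.*

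Two constraints explain the exponent.

- **Energy:** If $m$ demonstrations are stored, their weights $\beta_i$ typically have length at most about $r=\sqrt{\rho/m}$.
- **Exposure:** To win an argmax, $\beta_i$ must exceed the other weights by the noise level in some direction. A ball of radius $r$ holds about $r^{(k-1)/2}$ such points.

Solving $m=r^{(k-1)/2}$ gives the rate. The next theorem shows that interference alone produces the same law.

**Theorem 2 (Random Embeddings; No Noise).** *Replace the dictionary by independent $\mathcal N(0,I_d/d)$ vectors, with $N\le d^K$ and $d$ large. Remove the noise and the energy constraint. Fix a prompt in which no token is both an input and a label. Over all depths and parameters of (1), chosen independently of the embeddings, the optimal recall of $k$ task vectors satisfies*
$$R^*\asymp\min\{n,\ d^{(k-1)/(k+3)}\}.$$

Thus **a second task vector raises the optimal recall from a constant to a power of $d$, while further layers change it only by a constant factor.**

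## 4 Limits of the Linear Combination Conjecture for Arbitrary Readers

A language model has MLPs and softmax layers after the injection point. We therefore ask what the vectors contain, regardless of how they are read.

**Theorem 3 (Label-Blind Weights; Arbitrary Readers).** *The optimal recall satisfies*
$$R^*\asymp\min\{n,\ \rho^{k/(k+2)}\}.$$
*The rate is attained by nonnegative weights that depend only on position. If $n\le c_\delta\rho^{k/(k+2)}$, each query is answered correctly with probability at least $1-\delta$.*

For one vector, the weights in the construction form an arithmetic progression. The reader measures the coefficient of the query and returns the label with the closest coefficient. On token bijections the two halves of the conjecture therefore come apart: **a single linear combination can hold far more than a single demonstration.**

Label-blindness comes from the zero block in the query-key matrix of [1]. Removing this restriction changes the exponent again.

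**Theorem 4 (Label-Dependent Weights; Arbitrary Readers).** *For local weights, the optimal recall satisfies*
$$R^*\asymp\min\Big\{n,\ (n\rho^k)^{1/(k+2)},\ \frac{\rho}{\log\rho}\Big\}.$$
*The rate is attained with $\alpha=\beta\ge0$. If $n\le c_\delta\rho^{k/(k+1)}$, each query is answered correctly with probability at least $1-\delta$. For weights that depend arbitrarily on the whole prompt,*
$$\frac Rn\le\frac{k\log(1+\rho/(2n))+1}{\log(1+n)}.\tag{2}$$

This has two consequences.

- **Labels Double the Number of Vectors:** The exponent $k/(k+1)$ is that of Theorem 3 with $2k$ vectors. By (2), no weights achieve vanishing error when $n\ge\rho^\nu$ for a fixed $\nu>k/(k+1)$.
- **Longer Prompts Keep Helping:** Label-blind recall saturates, but local weights can select pairs that are easy to identify. At $n\ge\rho^2$ they reach order $\rho/\log\rho$. The proof shows that no encoding of the same energy exceeds this order.

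## 5 Further Discussions

**Independently Extracted Vectors.** The multi-vector method of [1] takes each vector from a separate prompt, whereas Theorem 1 coordinates the weights within one prompt. For linear readers the difference is large.

**Proposition 5.** *Let the dictionary be orthonormal. Extract $k$ vectors from $k$ prompts that list the same $n$ pairs in independent uniform orders, using fixed weights that depend only on position. Then every linear reader has $R\le2^k(1+\log n)^{k-1}$, for every $\rho$.*

**Flat Weights.** The dropout objective in [1, Proposition 6] includes a penalty on fourth powers, which favors weights of equal magnitude. Such weights retain little of the pairing.

**Proposition 6.** *If label-blind weights $\beta$ have at most $m$ distinct rows, then $R\le m$ for every reader. In particular, mean pooling has $R\le1$, and weights of equal magnitude have $R\le2^k$.*

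**Limitations.** We study recall of demonstrated pairs, not generalization of a rule learned in pretraining, and we do not claim that training finds the optimal weights. The constructions work on every fixed prompt, including prompts that show a pair in both directions. The impossibility results need the prompt assumptions stated above, which exclude such prompts. Non-scalar value matrices before extraction, or an MLP that binds each pair, lead outside the class of linear combinations. We leave open the case of label-dependent weights with a linear reader.

## 6 Conclusion

The rank-one barrier for task vectors can be overcome by adding vectors or by reading them nonlinearly, and label-dependent attention gives a further gain. We determined the exponent of each improvement. For every fixed number of vectors, the longest prompt that can be recalled with vanishing error under constant relative noise remains polynomially shorter than the hidden dimension.

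## A Auxiliary Lemmas

The first lemma collects two standard Gaussian estimates.

**Lemma 7.** *Let $g$ be a standard Gaussian vector with density $\gamma$.*

*(i) For a vector $h$, a measurable set $F$ and $\eta\in(0,1)$,*
$$\Pr(g+h\in F)\le e^{|h|^2/(2\eta)}\Pr(g\in F)^{1-\eta}.$$

*(ii) For a subspace $L$ of dimension at most $D$ and $\lambda>0$,*
$$\int\sup_{z\in L,\,|z|^2\le\lambda}\gamma(w-z)\,dw\le\big(e(1+\lambda/D)\big)^{D/2}.$$

*Proof.* For (i), apply Hölder's inequality to the likelihood ratio $e^{\langle h,g\rangle-|h|^2/2}$, whose $L^{1/\eta}$ norm is $e^{(1/\eta-1)|h|^2/2}$.

For (ii), integrate out $L^\perp$ and put $s=\lambda/D$. The inequality $|w|^2\le(1+s)|w-z|^2+(1+1/s)|z|^2$ gives $|w-z|^2\ge|w|^2/(1+s)-D$. The integral is therefore at most $e^{D/2}(1+s)^{(\dim L)/2}$. ∎

The next lemma is the geometric core of Theorems 1–3. It combines an energy constraint with Dudley's use of an enclosing sphere [15] and the sampling argument of Clarkson and Shor [16].

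**Lemma 8.** *Let $b_1,\dots,b_n\in\mathbb R^k$ and $\mathcal E=\sum_i|b_i|^2$. Consider either of two cases:*

*(a) $\theta=k/(k+2)$ and $S_i=\{j:|b_i-b_j|\le1\}$;*

*(b) $k\ge2$, $\theta=(k-1)/(k+3)$ and $S_i=\{j:\langle b_i-b_j,t_i\rangle\le1\}$, for arbitrary unit vectors $t_i$.*

*Then, with $\eta=\theta/(2K)$,*
$$\sum_{i=1}^n|S_i|^{\eta-1}\le C(\mathcal E^\theta+n^\eta).$$

*Proof.* Put $\kappa=k$ in case (a) and $\kappa=(k-1)/2$ in case (b), so that $\theta=\kappa/(\kappa+2)$. Call an index set $I$ *separated* if $S_i\cap I=\{i\}$ for all $i\in I$.

**1. A separated set inside the centered ball of radius $r\ge1$ has at most $Cr^\kappa$ points.** In case (a), compare volumes. In case (b), choose $s_i\ge r$ such that $p_i=b_i+s_it_i$ has norm $2r$. Since $|u+v|^2\ge4\langle u,v\rangle$, distinct $i,j\in I$ satisfy
$$|p_i-p_j|^2\ge4s_i\langle b_i-b_j,t_i\rangle+4s_j\langle b_j-b_i,t_j\rangle>8r.$$
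The unit vectors $p_i/(2r)$ are thus at distance at least $\sqrt{2/r}$ from each other. There are at most $Cr^{(k-1)/2}$ of them.

**2. Every separated set has $|I|\le C(1+\mathcal E_I^\theta)$, where $\mathcal E_I=\sum_{i\in I}|b_i|^2$.** At least half its points have $|b_i|^2\le2\mathcal E_I/|I|$. Step 1 gives $|I|\le C\max\{1,(\mathcal E_I/|I|)^{\kappa/2}\}$, which rearranges to the claim.

**3. Sampling.** For an integer $s\ge1$, include each index in a set $J$ independently with probability $1/s$. The set $I=\{i\in J:S_i\cap J=\{i\}\}$ is separated, and $\mathbb E\mathcal E_I\le\mathcal E/s$. An index with $|S_i|\le s$ belongs to $I$ with probability at least $1/(es)$. By Step 2 and Jensen's inequality,
$$\#\{i:|S_i|\le s\}\le Cs\big(1+(\mathcal E/s)^\theta\big).$$
So the indices with $s/2<|S_i|\le s$ contribute at most $C(s^\eta+\mathcal E^\theta s^{\eta-\theta})$ to the sum. Sum over the powers of two $s\le2n$, using $0<\eta<\theta$. ∎

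Our constructions use an orthonormal dictionary if $N\le d$. Otherwise $d\ge\rho$, and we draw the embeddings uniformly from $\{\pm d^{-1/2}\}^d$, conditioned on incoherence. By Hoeffding's inequality, that event has probability at least $1-N^2e^{-d/18}\ge1/2$.

**Lemma 9.** *Use the dictionary just described. Fix $w\in\mathbb R^{\mathcal V\times k}$ with rows $w_v$, and put*
$$U=\sum_ve_vw_v^\top,\qquad \zeta_v=(U+G)^\top e_v-w_v.$$
*Then $\mathbb E|U|^2\le2|w|^2$. If every column of $w$ has squared norm at most $\rho/4$, then*
$$\Pr(|\zeta_v|\ge s)\le Ce^{-cs}\quad(s\in\mathbb R),\qquad \Pr(|\zeta_v|\ge s)\le Ce^{-cs^2}\quad(0\le s\le\sqrt\rho).$$
*The tail bounds also hold for the Gaussian embeddings of Theorem 2, with $G=0$ and $\rho=d$.*

*Proof.* For a unit vector $e_v$, the term $G^\top e_v$ is standard Gaussian. This settles the orthonormal case.

For unconditioned sign or Gaussian embeddings, $\mathbb E|U|^2=|w|^2$. Write $e_v=d^{-1/2}(\epsilon_{jv})_{j\le d}$. Coordinate $a$ of $U^\top e_v-w_v$ is
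$$\frac1d\sum_{j=1}^d\Big(\epsilon_{jv}\sum_u\epsilon_{ju}w_{ua}-w_{va}\Big).$$
The summands are independent and centered. Each is a centered product of two sub-Gaussian variables, with sub-exponential norm at most $C\sqrt\rho$. Bernstein's inequality [17, Section 2.8] bounds the two-sided tail at $s$ by $2\exp(-cd\min\{s^2/\rho,s/\sqrt\rho\})$. Now use $d\ge\rho$ and a union bound over coordinates. Conditioning on incoherence at most doubles probabilities and nonnegative expectations. ∎

## B Proof of Theoretical Results

### B.1 Upper Bounds in Theorems 1 and 3, and Proposition 6

Clearly $R\le n$, so assume $n\ge2$. A linear reader with $k=1$ gives at most two distinct answers, according to the sign of $t$, and so has $R\le2$. In the remaining cases, use Lemma 8(b) for Theorem 1 and Lemma 8(a) for Theorem 3.

**1. Energy.** Condition on the context. Let $\bar\beta$ be the mean row of $\beta$, and put $b_i=\beta_i-\bar\beta$. Let $\mu$ be the mean inner product between distinct label embeddings. Then $\mu\le1/3$, and $1+(n-1)\mu=|\sum_ie_{y_i}|^2/n\ge0$. Averaging over the label order gives
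$$\mathbb E|Y\beta|^2=(1-\mu)\sum_i|b_i|^2+n\big(1+(n-1)\mu\big)|\bar\beta|^2\ge\tfrac23\mathcal E.\tag{3}$$

**2. Exchanging two labels.** Condition also on $\widetilde X$, which is independent of the label order and of $G'$ given the context. Fix the query $x_i$, and let $p_j$ be the probability that the answer is $y_j$. Then $\sum_jp_j\le1$.

Let $Y'$ be $Y$ with columns $i$ and $j$ exchanged. It has the same law as $Y$, so $p_j$ is the probability that the reader answers $y_i$ when given $Y'\beta+G'$. Moreover,
$$Y'\beta-Y\beta=(e_{y_i}-e_{y_j})(b_j-b_i)^\top.\tag{4}$$
We claim that
$$p_i\le e^{2/\eta}p_j^{1-\eta}\qquad\text{for all }j\in S_i.\tag{5}$$

For Theorem 3, the shift (4) has norm at most $2$. Apply Lemma 7(i) for each label order, and average using Jensen's inequality.

For Theorem 1, the coefficient vector $t_i$ for this query is now fixed. We may take it to be a unit vector, since $t_i=0$ always fails. The reader uses only $\widetilde Yt_i$, whose noise is standard Gaussian. The exchange shifts this vector by
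$$\sigma(e_{y_i}-e_{y_j}),\qquad\sigma=\langle b_j-b_i,t_i\rangle\ge-1.$$
If $\sigma\le0$, the shift has norm at most $2$ and the previous argument applies. If $\sigma>0$, incoherence shows that the score of $y_i$ rises by at least $2\sigma/3$, while every other score rises by at most $2\sigma/3$. If $y_i$ was the unique maximizer, it remains so. Hence $p_i\le p_j$, which implies (5).

**3. Summation.** Some $j\in S_i$ has $p_j\le1/|S_i|$. By (5) and Lemma 8, the conditional recall is at most $C(\mathcal E^\theta+n^\eta)$. By (3), $\mathbb E\mathcal E\le3k\rho/2$, and $n^\eta\le\rho^{\theta/2}$. Jensen's inequality gives $R\le C\rho^\theta$.

For Proposition 6, (4) shows that $p_i=p_j$ whenever $\beta_i=\beta_j$. A query whose row occurs $s$ times therefore succeeds with probability at most $1/s$. Each distinct row contributes at most $1$ to the recall. ∎

### B.2 Constructions for Theorems 1 and 3

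Fix any prompt and take $\alpha=\beta$. Put $w_{y_j}=\beta_j$, and $w_v=0$ for all other tokens. On the query $x_i$, the reader computes
$$\hat\beta=\widetilde X^\top e_{x_i}=\beta_i+\xi,\qquad\hat w_v=\widetilde Y^\top e_v=w_v+\zeta_v.$$
Both constructions store the first $m\le n$ demonstrations and set the other rows of $\beta$ to zero. The columns of $\beta$ will have squared norm at most $\rho/4$, so Lemma 9 gives the energy constraint and the tail bounds.

Choose $T=T(\delta)$ so that the event
$$\mathcal G=\{|\xi|\le T,\ |\zeta_{y_i}|\le T\}$$
fails with probability at most $\delta/2$. We will use the following volume bound: if points in $\mathbb R^k$ have pairwise distances at least $h$, at most $(2\ell+3)^k$ of them lie in a ball of radius $(\ell+1)h$.

**1. Linear readers.** Let $k\ge2$ and $m\le c_\delta\rho^{(k-1)/(k+3)}$. Choose unit vectors $u_1,\dots,u_m\in\mathbb R^k$ with pairwise distances at least $\tau=cm^{-1/(k-1)}$. Set $\beta_i=ru_i$ with $r=\sqrt{\rho/(4m)}$, and use $t=\hat\beta$. The score of $v$ is $\langle\hat\beta,\hat w_v\rangle$. Note that $r\ge\rho^{2/(k+3)}/2\ge T$.

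Let $i\le m$ and $\Delta_v=|\beta_i-w_v|/r\le2$. Since $|w_v|\in\{0,r\}$, we have $\langle\beta_i,\beta_i-w_v\rangle\ge r^2\Delta_v^2/2$. On $\mathcal G$, a token $v\ne y_i$ that scores at least as high as $y_i$ must satisfy
$$\tfrac12r^2\Delta_v^2-2rT\le\langle\hat\beta,\beta_i-w_v\rangle\le\langle\hat\beta,\zeta_v-\zeta_{y_i}\rangle\le2r(|\zeta_v|+T).$$
That is, $|\zeta_v|\ge r\Delta_v^2/4-2T$. Group the stored labels by $\ell=\lfloor\Delta_v/\tau\rfloor\ge1$. All other tokens have $\Delta_v=1$. The error probability is at most
$$\frac\delta2+C_\delta\sum_{\ell\ge1}(2\ell+3)^ke^{-cr\tau^2\ell^2}+C_\delta Ne^{-cr}.$$
The quantity $r\tau^2\asymp(\rho/m^{(k+3)/(k-1)})^{1/2}$ is as large as we wish when $c_\delta$ is small. The last term tends to zero as $\rho\to\infty$. So the error is at most $\delta$. For $k=1$, take $m=1$ and $u_1=1$; the middle term is then absent.

To realize this scheme in (1), take $a_1=b_1=1$ and $C_1=0$. Let $D_1$ write the columns of $X\beta$ and $Y\beta$ into $k$ arrow tokens and copy the query to the last token. In the notation of [1], this places a multiple of $\beta$ in $\Lambda_4$. Inject the vectors after this layer. A second layer with $a_2=0$, $b_2=1$, $C_2=-nI$ and $D_2=0$ outputs $-\widetilde Y\widetilde X^\top e_{x_i}$. Under the sign convention of [1], the prediction is $\widetilde Y\hat\beta$.

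**2. Arbitrary readers.** Let $m\le c_\delta\rho^{k/(k+2)}$, $q=\lceil m^{1/k}\rceil$ and $h=\sqrt{\rho/m}/(4q)$. Choose distinct $\beta_1,\dots,\beta_m\in h\{q+1,\dots,2q\}^k$. The reader minimizes $|\hat w_v-\hat\beta|$ over $v$.

For $i\le m$, an error on $\mathcal G$ requires $|\zeta_v|\ge|w_v-\beta_i|-3T$ for some $v\ne y_i$. The error probability is therefore at most
$$\frac\delta2+C_\delta\sum_{\ell\ge1}(2\ell+3)^ke^{-ch\ell}+C_\delta Ne^{-cqh}.$$
Here $h\ge\frac18(\rho/m^{(k+2)/k})^{1/2}$ and $qh\ge\rho^{1/(k+2)}/4$. So the error is again at most $\delta$.

In both constructions, taking $m=n$ proves the accuracy statement. Taking $\delta=1/2$ and the largest admissible $m\le n$ proves the recall bound. ∎

### B.3 Proof of Theorem 2

The construction in B.2 applies with $\rho=d$, by the last sentence of Lemma 9. For the upper bound, the case $k=1$ is as in B.1, so let $k\ge2$.

Condition on the parameters and the input embeddings. Then $\beta$ and all coefficient vectors of the reader are fixed, while $\Gamma=\sqrt d\,Y$ is a standard Gaussian matrix. Choose $U\in\mathbb R^{n\times k}$ with orthonormal columns whose span contains the columns of $\beta$.

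The prediction for $x_i$ is either zero, which fails, or a positive multiple of $YUt_i$ for a fixed unit vector $t_i$. In the first case choose the unit vector $t_i$ arbitrarily. Let $b_j$ be row $j$ of $\sqrt d\,U$, so that $\mathcal E=kd$, and define $S_i$ as in Lemma 8(b).

Fix $i$ and put $u=Ut_i$. The vector of label scores is a positive multiple of $\Gamma^\top\Gamma u/|\Gamma u|$. Since $\Gamma u$ and $\Gamma(I-uu^\top)$ are independent, this last vector has the law of
$$\chi u+(I-uu^\top)g=\lambda u+g,\qquad\lambda=\chi-\langle u,g\rangle,$$
where $g\sim\mathcal N(0,I_n)$ and $\chi$ is the norm of an independent $\mathcal N(0,I_d)$ vector.

With probability at least $1-Ce^{-cd}$, we have $0\le\lambda\le3\sqrt d$. For $j\in S_i$ we have $u_i-u_j\le d^{-1/2}$. On this event, a correct answer therefore implies $g_i+3>g_j$ for all $j\in S_i\setminus\{i\}$. Without the shift by $3$, these inequalities hold with probability $1/|S_i|$. By Lemma 7(i), the query succeeds with probability at most
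$$e^{9/(2\eta)}|S_i|^{\eta-1}+Ce^{-cd}.$$
Sum over $i$, and apply Lemma 8(b) with $n\le d^K$. ∎

### B.4 Proof of Theorem 4

Let $H$ be the number of correctly answered queries, so $R=\mathbb EH$. Let $Z$ be the noiseless matrix of task vectors, so $\mathbb E|Z|^2\le k\rho$.

**1. Bounds for unrestricted weights.** Let $P$ be the joint law of the context, the label order and the observation $(\widetilde X,\widetilde Y)$. Let $Q$ give the first two the same law, but make the observation independent of the label order given the context. Under $Q$, any $j$ specified queries are all correct with probability at most $(n-j)!/n!$. Hence, for $s>0$,
$$\mathbb E_Q(1+s)^H\le\sum_j\binom nj\frac{(n-j)!}{n!}s^j\le e^s.$$
The Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ now gives
$$R\log(1+s)\le\mathrm{KL}(P\|Q)+s.\tag{6}$$

First let the observation under $Q$ be pure noise. Then $\mathrm{KL}(P\|Q)\le k\rho/2$, and $s=\rho$ gives $R\le C\rho/\log\rho$. This step uses nothing about the form of $Z$.

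Next, let $\Pi$ project onto the span of the vectors $(e_{x_i};0)$ and $(0;e_{y_i})$. It is determined by the context, has rank at most $2n$, and fixes every column of $Z$. Under $Q$, let the observed columns be independent $\mathcal N(0,I+\tau\Pi)$ vectors, with $\tau=\rho/(2n)$. The formula for the divergence between Gaussians gives
$$\mathrm{KL}(P\|Q)\le kn\Big(\log(1+\tau)-\frac\tau{1+\tau}\Big)+\frac{k\rho}{2(1+\tau)}=kn\log(1+\tau).$$
Taking $s=n$ in (6) proves (2).

**2. The bound for local weights.** If $n>\rho^2$, then $(n\rho^k)^{1/(k+2)}>\rho$ and Step 1 suffices. Assume $n\le\rho^2$, which is equivalent to $\sqrt n\le(n\rho^k)^{1/(k+2)}$.

Fix a set $S$ of $m$ positions. Condition on the context and on the labels outside $S$. The $m!$ remaining label orders are equally likely. By locality, each column of $Z$ lies in the span of $2m+1$ fixed vectors: the $m$ input embeddings in $S$, the $m$ remaining label embeddings, and that column's unscaled sum over positions outside $S$. So $Z$ lies in a fixed subspace of dimension at most $D=k(2m+1)$.

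A given observation makes the reader correct on all of $S$ for at most one of these orders. By Lemma 7(ii),
$$\Pr\big(\text{all of }S\text{ is correct},\ |Z|^2\le\lambda\big)\le\frac1{m!}\big(e(1+\lambda/D)\big)^{k(m+1/2)}.$$
Take a union bound over $S$, using $\binom nm/m!\le(e^2n/m^2)^m$, and apply Markov's inequality to $|Z|^2$:
$$\Pr(H\ge m)\le\Big(\frac{e^2n}{m^2}\Big)^m\big(e(1+\lambda/D)\big)^{k(m+1/2)}+\frac{k\rho}\lambda.\tag{7}$$

Let $m_0=\lceil C_0(n\rho^k)^{1/(k+2)}\rceil$, with $C_0=2e(2e)^{k/2}$. For $m>m_0$ we have $m^2/(4e^2n)\ge(2e)^k$. Define $\lambda$ by
$$\big(e(1+\lambda/D)\big)^k=\frac{m^2}{4e^2n}.$$
Then $\lambda\ge cm^{1+2/k}n^{-1/k}$, and the first term of (7) is at most $m4^{-m}$. Summing over $m>m_0$ gives
$$R\le m_0+C+C\rho n^{1/k}m_0^{-2/k}\le C(n\rho^k)^{1/(k+2)}.$$

**3. The construction.** Let $1\le m\le n$ satisfy
$$m\le c_\delta\min\{(n\rho^k)^{1/(k+2)},\ \rho/\log\rho\}.\tag{8}$$
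Put $p=1/\lceil n/m\rceil$ and $q^2=\delta\rho/(320m)$. For every token $v$, the seed contains values $f(v),g(v)$ uniform on $\{1,\dots,1/p\}$ and vectors $\varphi(v),\psi(v)$ uniform on $[q,2q]^k$. All of these are independent of each other and of the dictionary.

Call demonstration $i$ *selected* if $f(x_i)=g(y_i)$, and use the local weights
$$\alpha_i=\beta_i=\mathbf 1\{i\text{ is selected}\}\,\big(\varphi(x_i)+\psi(y_i)\big).$$
The expected number of selected demonstrations is $np\in[m/2,m]$. By Lemma 9, $\mathbb E|Z|^2\le4\mathbb E|\beta|^2\le64kq^2m\le k\rho$.

With the notation of B.2, a token $v$ *passes* for the query $x_i$ if
$$g(v)=f(x_i),\qquad|\hat\beta-\varphi(x_i)-\psi(v)|\le T,\qquad|\hat w_v-\varphi(x_i)-\psi(v)|\le T.$$
The reader returns the first token that passes, if there is one.

Fix any prompt and condition on $i$ being selected. Let $\mathcal B$ be the event that at most $5m/\delta$ demonstrations are selected. By Markov's inequality it fails with probability at most $\delta/4$. On $\mathcal B$, the columns of $\beta$ have squared norm at most $\rho/4$, so Lemma 9 applies conditionally on $f,g,\varphi,\psi$. Thus $\mathcal B\cap\mathcal G$ fails with probability at most $3\delta/4$.

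On $\mathcal B\cap\mathcal G$, the true label passes. We bound the probability that this event holds and some $v\ne y_i$ also passes.

- Suppose $w_v=0$. Passing requires $|\zeta_v|\ge2q-T\ge q$. Since $q\le\sqrt\rho$, such tokens contribute at most $CNe^{-cq^2}$ in total.
- Suppose $v=y_j$ with $j\ne i$ selected. Passing requires
$$f(x_j)=g(y_j)=f(x_i),\qquad|\psi(y_j)-\psi(y_i)|\le2T,\qquad|\zeta_v|\ge|\varphi(x_j)-\varphi(x_i)|-T.$$
The first condition has probability $p^2$, and the second at most $(4T/q)^k$. Given $f,g,\varphi,\psi$ in $\mathcal B$, the third has probability at most $C_\delta e^{-c|\varphi(x_j)-\varphi(x_i)|}$. This averages to at most $C_\delta q^{-k}$, because $\varphi(x_j)$ has density at most $q^{-k}$. The three bounds multiply, since $(f,g)$, $\psi$ and $\varphi$ are independent.

The total is at most
$$CNe^{-cq^2}+C_\delta np^2q^{-2k}\le C\rho^Ke^{-c\delta\rho/m}+C_\delta\frac{m^{k+2}}{n\rho^k}.$$
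By (8), this is at most $\delta/4$ when $c_\delta$ is small. So a selected query succeeds with probability at least $1-\delta$, and $R\ge(1-\delta)m/2$.

Taking $\delta=1/2$ and the largest admissible $m$ proves the recall bound. If $n$ is at most a sufficiently small multiple of $\rho^{k/(k+1)}$, then $m=n$ satisfies (8). In that case $p=1$ and every demonstration is selected, which proves the accuracy statement. ∎

### B.5 Proof of Proposition 5

Fix the pairs and consider the $n$ points $\widetilde Y^\top e_{y_j}\in\mathbb R^k$. Their $k$ coordinate sequences are independent. Each is exchangeable in $j$ and almost surely has no ties. So the coordinates rank the points by independent uniform permutations.

A label can be returned only if its point uniquely maximizes a linear functional. It is then maximal in the coordinatewise order, after one of $2^k$ choices of signs.

For a fixed choice of signs, let $E_k(n)$ be the expected number of maximal points. Following [18], sort the points by their first coordinate. The $j$th largest is maximal exactly when it is maximal among the first $j$ in the other $k-1$ coordinates. Hence
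$$E_k(n)=\sum_{j=1}^n\frac{E_{k-1}(j)}j,\qquad E_1(n)=1.$$
By induction, $E_k(n)\le(1+\log n)^{k-1}$. Each label is the correct answer to only one query, so $R\le2^kE_k(n)$. ∎
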